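# On the Worst-Case Gain of Two-Step over One-Step Modulus-Based Matrix Splitting Iteration Methods for Nonlinear Complementarity Problems with $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step modulus-based matrix splitting methods have been observed to need less than half as many iterations as their one-step counterparts. We determine the range of this gain, measured by worst-case errors, for complementarity problems with an $H_+$-matrix $A$ and a diagonal nonlinearity whose Jacobian lies between $0$ and $\bar J$. Take two $H$-compatible splittings with the same diagonal and a parameter matrix $\Omega\ge\operatorname{diag}(A)+\bar J$. Then one two-step iteration is asymptotically worth at least $3/2$ and at most $3$ one-step iterations. The same holds at every step, up to a factor $2$ in the error, if the initial error bound $u$ satisfies $\langle A\rangle u\ge0$. For accelerated overrelaxation splittings with $0<\beta\le\omega\le1$ and $\Omega$ a multiple of $\operatorname{diag}(A)$, we find the best possible limits of the gain on general, consistently ordered and symmetric matrices. For these splittings we also bound the two-step convergence factor sharply from both sides in terms of the Jacobi spectral radius, and show that a red–black ordering is the worst possible.

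**AMS subject classifications:** 90C33, 65F10, 15B48

**Key words:** Nonlinear complementarity problems, two-step modulus-based matrix splitting methods, $H_+$-matrix, comparison theorem, convergence factor.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R^n$. We consider the nonlinear complementarity problem of finding $z\in\mathbb R^n$ with

$$z\ge0,\qquad Az+q+f(z)\ge0,\qquad z^T(Az+q+f(z))=0. \tag{1.1}$$

Such problems come from discretized free boundary problems with source terms, and $f=0$ gives the linear complementarity problem [1]. Throughout, $f_i$ is a differentiable function of $z_i$ alone and $0\le f_i'\le\bar j_i$ on $[0,\infty)$. We write $\bar J=\operatorname{diag}(\bar j_1,\dots,\bar j_n)$.

Bai [2] introduced modulus-based matrix splitting methods for linear complementarity problems, and Zhang [3] introduced their two-step version, which alternates two splittings. Xia and Li [4] and Xie, Xu and Zeng [5] carried the two methods over to (1.1). Li, Wang and Yin [6] proved that the two-step method converges for an $H_+$-matrix with $H$-compatible splittings when $\Omega\ge\operatorname{diag}(A)+\bar J$. Further convergence conditions and variants are given in [7, 8], and [9] is a recent survey. Parameter choices within the one-step family are compared in [10].

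Li, Wang and Yin also report that the two-step method takes *less than half* as many iterations as the one-step method. For the Gauss–Seidel splittings, the ratios in their tables lie between $2.1$ and $2.5$. A two-step iteration consists of two sweeps, so a ratio above $2$ is a real saving. How large and how small can this ratio be, and which matrices allow it to exceed $2$?

We know of no earlier answer. The closest result is the theorem of Benzi and Szyld [11] that alternating two regular splittings of a monotone matrix is asymptotically no slower than using either one. In the present setting it says only that the ratio is at least $1$. For the classical Gauss–Seidel method and its symmetric version no more can be said in general: the ratio equals $1$ for red–black orderings [12], and it is unbounded for upper triangular matrices. Neumaier and Varga [13] found the exact convergence domain of classical SSOR for $H$-matrices. Gemignani and Poloni [14] compared forward and backward Gauss–Seidel for Hessenberg $M$-matrices by counting the steps of random walks.

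Modulus-based methods behave differently, because every sweep treats at least half of each off-diagonal entry explicitly. Under the hypotheses of [6], we prove the following statements about worst-case errors.

- If the two splittings have the same diagonal, the ratio lies between $3/2$ and $3$. This has a dimension-free form that holds at each step (Theorem 3.1).
- For the relaxation splittings with $0<\beta\le\omega\le1$ and $\Omega=\theta\operatorname{diag}(A)$, the two-step convergence factor lies between two explicit and sharp functions of the Jacobi spectral radius, whatever the ordering (Theorem 3.2).
- For each such parameter choice we find the sharp limits of the asymptotic ratio on three classes of matrices (Theorem 3.3). For Gauss–Seidel with $\theta=1$, they are $3/2$ and $3$ in general, $3/2$ and $9/4$ for consistently ordered matrices, and $3/2$ and $2$ for symmetric matrices.

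The last upper limit, $2$, follows from the classical argument for SSOR [12]. The other limits appear to be new.

Section 2 recalls the methods, and Section 3 contains the comparison theorems. The examples in Section 4 prove sharpness and revisit a test problem of [6]. Section 5 concludes.

## 2. One-step and two-step modulus-based matrix splitting iteration methods

Fix a positive diagonal matrix $\Omega$ and a constant $\gamma>0$, and put $z(x)=(|x|+x)/\gamma$. Let $A=M_1-N_1=M_2-N_2$. The *sweep* $\Phi_j$, $j=1,2$, is defined by

$$(\Omega+M_j)\Phi_j(x)=N_jx+(\Omega-A)|x|-\gamma\big(q+f(z(x))\big). \tag{2.1}$$

The equation $\Phi_j(x^*)=x^*$ does not depend on the splitting, and it implies that $z(x^*)$ solves (1.1); see [4].

**Algorithm 2.1** ([4], one-step method). Given $x^{(0)}$, compute $x^{(k+1)}=\Phi_1(x^{(k)})$ and $z^{(k+1)}=z(x^{(k+1)})$ for $k=0,1,\dots$.

**Algorithm 2.2** ([5, 6], two-step method). Given $x^{(0)}$, compute $x^{(k+1)}=\Phi_2(\Phi_1(x^{(k)}))$ and $z^{(k+1)}=z(x^{(k+1)})$ for $k=0,1,\dots$.

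Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The accelerated overrelaxation (AOR) splittings are

$$M_1=\frac1\omega(D-\beta L),\qquad M_2=\frac1\omega(D-\beta U). \tag{2.2}$$

Here $\Phi_1$ is a forward sweep and $\Phi_2$ is a backward sweep. For $\omega=\beta=1$ the two algorithms are the modulus-based Gauss–Seidel method (MGS) and its two-step version (TMGS).

## 3. Comparison theorems with an $H_+$-matrix

Inequalities and absolute values are taken entrywise, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the vector of ones. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

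We use these standard facts [15, 16].

- An $H_+$-matrix satisfies $|A^{-1}|\le\langle A\rangle^{-1}$, and $\langle A\rangle u>0$ for some $u>0$.
- A matrix with nonpositive off-diagonal entries that dominates an $M$-matrix is an $M$-matrix.
- If $W=P-Q$ is a regular splitting, that is, $P^{-1}\ge0$ and $Q\ge0$, then $\rho(P^{-1}Q)<1$ if and only if $W$ has a nonnegative inverse.
- If $T\ge0$, $v>0$ and $c_1v\le Tv\le c_2v$, then $c_1\le\rho(T)\le c_2$.

Our standing assumption is the following.

**(H)** *$A$ is an $H_+$-matrix, both splittings are $H$-compatible, $\operatorname{diag}(M_1)=\operatorname{diag}(M_2)$, and $\Omega\ge D+\bar J$.*

Compatibility gives $|m_{ii}|>|n_{ii}|$, so $m_{ii}$ has the sign of $a_{ii}$ and is positive. Define

$$P_j=\tfrac12(\Omega+\langle M_j\rangle),\qquad Q_j=\tfrac12(\Omega-\langle A\rangle+|N_j|),\qquad T_j=P_j^{-1}Q_j.$$

Then $\langle A\rangle=P_j-Q_j$ is a regular splitting, since $P_j\ge\langle A\rangle$ is an $M$-matrix and $Q_j\ge0$. The matrices $Q_1$ and $Q_2$ have the same diagonal, and their off-diagonal entries lie between $\frac12|a_{il}|$ and $|a_{il}|$. Hence

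$$Q_1\le2Q_2,\qquad Q_2\le2Q_1. \tag{3.1}$$

The error estimate in the next lemma is that of [6]. We add the observation that it is attained.

**Lemma 3.1.** *Assume (H). The sweeps have a unique common fixed point $x^*$. If $|x^{(0)}-x^*|\le u$, then*

$$|x^{(k)}-x^*|\le T_1^ku\ \text{ for Algorithm 2.1},\qquad |x^{(k)}-x^*|\le(T_2T_1)^ku\ \text{ for Algorithm 2.2}.$$

*If $A$ is an $M$-matrix, then for each $u\ge0$ a single choice of $q$, $f$ and $x^{(0)}$ gives equality for both algorithms and all $k$.*

*Proof.* By the mean value theorem, for any $x,y$ there is a diagonal $J$ with $0\le J\le\bar J$ and

$$(\Omega+M_j)(\Phi_j(x)-\Phi_j(y))=(N_j-J)(x-y)+(\Omega-A-J)(|x|-|y|).$$

Since $\Omega\ge D+J$, we have $|N_j|+J+|\Omega-A-J|=2Q_j$. Thus $|\Phi_j(x)-\Phi_j(y)|\le T_j|x-y|$. If $v>0$ and $\langle A\rangle v>0$, then $T_jv=v-P_j^{-1}\langle A\rangle v<v$. So both sweeps are contractions in the same weighted maximum norm, and the estimates follow.

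If $A$ is an $M$-matrix, compatibility forces $M_j=\langle M_j\rangle$ and $N_j=|N_j|$. Take $f=0$, $q=-2A\mathbf 1/\gamma$ and $x^{(0)}=\mathbf 1+u$. Then $x^*=\mathbf 1$, and $\Phi_j(x^*+y)=x^*+T_jy$ for all $y\ge0$. ∎

Replacing $A,M_j,N_j$ by $\langle A\rangle,\langle M_j\rangle,|N_j|$ preserves (H) and $T_j$. Therefore $T_1^ku$ and $(T_2T_1)^ku$ are the *exact worst-case errors* over all problems with the given comparison matrices. The worst-case convergence factors are

$$r=\rho(T_1)<1,\qquad\lambda=\rho(T_2T_1)<1.$$

When these are positive, the asymptotic ratio of the iteration counts is

$$\sigma=\frac{\log\lambda}{\log r}.$$

Let $K=\{y:\langle A\rangle y\ge0\}$. This is a closed convex cone of nonnegative vectors.

**Lemma 3.2.** *Assume (H), and let $y\in K$ and $\{i,j\}=\{1,2\}$. Then $T_iy\in K$, $T_iy\le y$, and*

$$\tfrac12T_j(y+T_iy)\le T_iy. \tag{3.2}$$

*Proof.* The first two claims follow from $\langle A\rangle T_i=Q_iP_i^{-1}\langle A\rangle$ and $I-T_i=P_i^{-1}\langle A\rangle$. Since $P_j=P_i+Q_j-Q_i$, (3.1) gives

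$$P_jT_iy=Q_i(y-T_iy)+Q_jT_iy\ge\tfrac12Q_j(y-T_iy)+Q_jT_iy=\tfrac12Q_j(y+T_iy).$$

Multiply by $P_j^{-1}\ge0$. ∎

**Theorem 3.1.** *Assume (H). For every $u\in K$ and $k\ge1$,*

$$\tfrac12\,T_1^{3k-1}u\ \le\ (T_2T_1)^ku\ \le\ 2\,T_1^{\lceil3k/2\rceil}u. \tag{3.3}$$

*Consequently $r^3\le\lambda\le r^{3/2}$. Neither the factors $\frac12$ and $2$ nor the exponents $3$ and $\frac32$ can be improved, even for MGS and TMGS.*

*Proof.* For $y\in K$, (3.2) with $i=2$ reads $T_2y\ge\frac12T_1y+\frac12T_1T_2y$. Substituting this inequality into itself repeatedly yields $T_2y\ge\sum_{l\ge1}2^{-l}T_1^ly$. Hence

$$T_2T_1y\ge Sy\quad(y\in K),\qquad S:=\sum_{l\ge1}2^{-l}T_1^{l+1}.$$

Since $SK\subseteq K$ and $T_2T_1\ge0$, induction gives

$$(T_2T_1)^ku\ge S^ku=\sum_{l\ge k}\binom{l-1}{k-1}2^{-l}\,T_1^{k+l}u.$$

The coefficients with $l\le2k-1$ sum to $\frac12$, which is the probability of at least $k$ heads in $2k-1$ tosses of a fair coin. For these $l$ we have $T_1^{k+l}u\ge T_1^{3k-1}u$. This proves the left inequality.

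For the right inequality, put $u_l=T_1^{\max(l,0)}u$ for $l\in\mathbb Z$. Then

$$\tfrac12T_2T_1(u_{l-2}+u_{l-1})\le u_l\qquad(l\in\mathbb Z).$$

For $l\ge2$ this is (3.2) with $i=1$ and $y=u_{l-1}$. For $l\le1$ it follows from $T_2T_1u\le T_1u\le u$. Induction on $k$ with Pascal's rule gives

$$(T_2T_1)^k\sum_{i=0}^k\binom ki2^{-k}u_{l-k-i}\le u_l.$$

Take $l=k+\lceil k/2\rceil$. The terms with $i\ge\lceil k/2\rceil$ have $u_{l-k-i}=u$, and their coefficients sum to at least $\frac12$. The other terms are nonnegative. This proves (3.3).

Choosing a positive $u\in K$ and taking $k$th roots of norms gives $r^3\le\lambda\le r^{3/2}$. Sharpness is shown in Examples 4.1 and 4.2. ∎

**Remark 3.1.** Let $\mathrm{IT}_1(\varepsilon)$ and $\mathrm{IT}_2(\varepsilon)$ be the numbers of iterations after which the worst-case errors are at most $\varepsilon$, in any monotone norm. For $u\in K$, (3.3) gives

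$$\mathrm{IT}_1(2\varepsilon)\le3\,\mathrm{IT}_2(\varepsilon),\qquad\mathrm{IT}_2(2\varepsilon)\le\big\lceil\tfrac23\mathrm{IT}_1(\varepsilon)\big\rceil.$$

These bounds do not depend on $n$ or on the nonnormality of $A$. Some hypothesis on the diagonals of $M_1$ and $M_2$ is needed: without one, $T_1$ and $T_2$ can be any two numbers in $[0,1)$ when $n=1$.

For the rest of this section we use the AOR splittings (2.2) under the following assumption.

**(R)** *$A$ is an $H_+$-matrix, $0<\beta\le\omega\le1$, $\Omega=\theta D\ge D+\bar J$, and $\varrho:=\rho(D^{-1}(|L|+|U|))>0$.*

Then (H) holds and $\varrho<1$. Put

$$\hat L=D^{-1}|L|,\qquad\hat U=D^{-1}|U|,\qquad p=\frac{\theta+1/\omega}2\ge1,\qquad b=\frac\beta{2\omega}\le\frac12.$$

Multiplying $P_j$ and $Q_j$ by $D^{-1}$ does not change $T_j$. We may therefore take

$$\begin{aligned}P_1&=pI-b\hat L,&Q_1&=(p-1)I+(1-b)\hat L+\hat U,\\P_2&=pI-b\hat U,&Q_2&=(p-1)I+\hat L+(1-b)\hat U.\end{aligned} \tag{3.4}$$

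Let $\zeta_*=1-1/p$. From $T_j\ge Q_j/p$ we get $r>0$, $r\ge\zeta_*$ and $\lambda\ge\zeta_*^2$. Also $\lambda>0$ by Theorem 3.1.

For $\zeta\in(\zeta_*,1)$ define

$$g_1=p\zeta-p+1,\qquad g_2=p\zeta+p-1,\qquad d=1-b+b\zeta,$$

$$X=\begin{pmatrix}\alpha&\eta\\-\eta&-\delta\end{pmatrix},\qquad\alpha=\frac{2-b+b\zeta}{2g_1},\quad\delta=\frac{2-b-b\zeta}{2g_2},\quad\eta=\frac b2\sqrt{\frac{1-\zeta^2}{g_1g_2}},$$

and let $H=X\otimes\hat L+X^T\otimes\hat U$. The next two lemmas do not use triangularity. They hold for any $\hat L,\hat U\ge0$ with $\varrho=\rho(\hat L+\hat U)<1$, when $T_j$ is defined by (3.4).

**Lemma 3.3.** *Let $\zeta\in(\zeta_*,1)$. Then*

(a) *$r<\zeta$ if and only if $\rho(d\hat L+\hat U)<g_1$;*

(b) *$\lambda<\zeta^2$ if and only if $\rho(H)<1$.*

*Proof.* Part (a) follows from the two regular splittings $\zeta P_1-Q_1=g_1I-(d\hat L+\hat U)$.

For (b), set

$$C=\begin{pmatrix}p\zeta&1-p\\1-p&p\zeta\end{pmatrix},\qquad X_0=\begin{pmatrix}b\zeta&1-b\\1&0\end{pmatrix},\qquad\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

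Then $C^{-1}\ge0$, $C\Pi=\Pi C$, and

$$\begin{pmatrix}\zeta P_1&0\\0&\zeta P_2\end{pmatrix}-\begin{pmatrix}0&Q_1\\Q_2&0\end{pmatrix}=C\otimes I-\big(X_0\otimes\hat L+\Pi X_0\Pi\otimes\hat U\big).$$

Both sides are regular splittings. The iteration matrix on the left has spectral radius $\sqrt\lambda/\zeta$. The one on the right is $X_1\otimes\hat L+\Pi X_1\Pi\otimes\hat U$, where $X_1=C^{-1}X_0$.

In the basis $(1,1)^T,(1,-1)^T$, the matrix $\Pi$ becomes $\Sigma=\operatorname{diag}(1,-1)$, and $X_1$ becomes

$$\begin{pmatrix}\alpha&b(1+\zeta)/(2g_1)\\-b(1-\zeta)/(2g_2)&-\delta\end{pmatrix}. \tag{3.5}$$

A positive diagonal similarity, which fixes $\Sigma$, turns (3.5) into $X$. Since $\Sigma X\Sigma=X^T$, the iteration matrix on the right is similar to $H$. ∎

Put $\mu_-=\rho(X)$ and $\mu_+=\|X\|_2$. The matrix $\Sigma X$ is symmetric, so $\mu_+=\rho(\Sigma X)$.

**Lemma 3.4.** *We have $\varrho\mu_-\le\rho(H)\le\varrho\mu_+$. If $\hat L^2=\hat U^2=0$, then $\rho(H)=\varrho\mu_+$.*

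*Proof.* After a permutation, $H$ acts on families $\xi=(\xi_i)_{i=1}^n$ of vectors in $\mathbb R^2$ by

$$(H\xi)_i=\sum_l(\hat L_{il}X+\hat U_{il}X^T)\xi_l.$$

Hence $\|(H\xi)_i\|_2\le\mu_+\sum_l(\hat L+\hat U)_{il}\|\xi_l\|_2$. Iterating this inequality gives the upper bound.

For the lower bound we replace the norm by a superadditive function on a cone, an antinorm in the terminology of [17]. Let

$$\mathcal C=\{x\in\mathbb R^2:x_1\ge|x_2|\},\qquad\psi(x)=\sqrt{(x_1+x_2)(x_1-x_2)}.$$

By the Cauchy–Schwarz inequality, $\psi(x+y)\ge\psi(x)+\psi(y)$ on $\mathcal C$. Clearly $\psi(x)\le\|x\|_2$.

We have $\operatorname{tr}X=\alpha-\delta>0$ and $\det X=-(1-b)/(g_1g_2)<0$. So the eigenvalues of $X$ are $\mu_-$ and some $\mu'\in(-\mu_-,0)$. A vector $(1,s)^T$ is an eigenvector exactly when $\eta s^2+(\alpha+\delta)s+\eta=0$, and its eigenvalue is then $\alpha+\eta s$. The two roots are distinct, negative and reciprocal. Thus, for some $s\in(-1,0)$, the eigenvectors for $\mu_-$ and $\mu'$ are $(1,s)^T$ and $(s,1)^T$.

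If $x=c_1(1,s)^T+c_2(s,1)^T$, then $x_1\pm x_2=(1\pm s)(c_1\pm c_2)$. Therefore $\mathcal C=\{c_1\ge|c_2|\}$ and $\psi(x)^2=(1-s^2)(c_1^2-c_2^2)$. The matrix $X$ maps $(c_1,c_2)$ to $(\mu_-c_1,\mu'c_2)$, so

$$X\mathcal C\subseteq\mathcal C,\qquad\psi(Xx)\ge\mu_-\psi(x)\quad(x\in\mathcal C).$$

The same holds for $X^T=\Sigma X\Sigma$, because $\Sigma$ preserves $\mathcal C$ and $\psi$. Starting from $\xi_i=(1,0)^T$ for all $i$, we obtain by induction

$$\|(H^k\xi)_i\|_2\ge\psi\big((H^k\xi)_i\big)\ge\mu_-^k\big((\hat L+\hat U)^k\mathbf 1\big)_i.$$

Taking $k$th roots gives $\rho(H)\ge\varrho\mu_-$.

Finally, suppose $\hat L^2=\hat U^2=0$. Then $H^2=XX^T\otimes\hat L\hat U+X^TX\otimes\hat U\hat L$, and the two summands annihilate each other. So $\rho(H)^2=\mu_+^2\rho(\hat L\hat U)$. In the same way $\varrho^2=\rho(\hat L\hat U)$. ∎

**Theorem 3.2.** *Assume (R). Then $\lambda_-\le\lambda\le\lambda_+$, where*

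$$\lambda_-=\frac{p-1+\varrho}{p}\cdot\frac{p-1+(1-b)\varrho}{p-b\varrho}$$

*and $\sqrt{\lambda_+}$ is the larger root of*

$$p^2\zeta^2-(2p-b)\varrho\zeta+(1-b)\varrho^2-(p-1)^2=0. \tag{3.6}$$

*The upper bound is attained whenever $|L|^2=|U|^2=0$, in particular by every red–black ordered matrix. The lower bound is the infimum of $\lambda$ over all matrices with the given $\varrho$.*

*Proof.* We apply Lemma 3.3(b) to two model pairs.

For the $1\times1$ pair $\hat L=\varrho$, $\hat U=0$, we have $T_2T_1=\lambda_-$ and $\rho(H)=\varrho\mu_-$. So $\lambda_-<\zeta^2$ if and only if $\varrho\mu_-<1$.

For the $2\times2$ triangular pair with $\hat L+\hat U=\varrho\Pi$, we have $T_2=\Pi T_1\Pi$, and hence $T_2T_1=(\Pi T_1)^2$. The nonnegative matrix $\Pi T_1$ has trace $(2p-b)\varrho/p^2$ and determinant $((1-b)\varrho^2-(p-1)^2)/p^2$. Thus $\rho(T_2T_1)=\lambda_+$. By Lemma 3.4, $\lambda_+<\zeta^2$ if and only if $\varrho\mu_+<1$.

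For the given matrix $A$, Lemmas 3.3 and 3.4 now show that

$$\lambda_+<\zeta^2\ \Longrightarrow\ \lambda<\zeta^2\ \Longrightarrow\ \lambda_-<\zeta^2\qquad(\zeta_*<\zeta<1).$$

All three factors lie in $[\zeta_*^2,1)$, so the bounds follow. If $\hat L^2=\hat U^2=0$, the first implication is an equivalence. The statement about the infimum is proved in Example 4.2. ∎

**Remark 3.2.** For TMGS with $\Omega=D$, the theorem reads

$$\frac{\varrho^2}{2-\varrho}\le\lambda\le\varrho^2.$$

With a red–black ordering, one TMGS iteration then has the same worst-case factor as two modulus-based Jacobi iterations.

We call $\langle A\rangle$ *consistently ordered* if the eigenvalues of $s\hat L+s^{-1}\hat U$ do not depend on $s\ne0$. We call it *symmetrizable* if a positive diagonal similarity makes $\hat L+\hat U$ symmetric. The latter holds whenever $\langle A\rangle$ is symmetric.

**Theorem 3.3.** *Assume (R), and put*

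$$\kappa=\frac bp=\frac{\beta}{1+\theta\omega},\qquad\chi=\frac{b^2}{2p^2-2p+b}.$$

(a) *In general, $\ 2-\kappa<\sigma<2+\dfrac{\kappa}{1-\kappa}$.*

(b) *If $\langle A\rangle$ is consistently ordered, then $\ 2-\chi<\sigma<2+\dfrac{\kappa^2}{2(1-\kappa)}$.*

(c) *If $\langle A\rangle$ is symmetrizable, then $\ 2-\chi<\sigma\le2$.*

*For every admissible $(\theta,\omega,\beta)$, all six bounds are best possible.*

*Proof.* Write $\hat B=\hat L+\hat U$ and $\hat A=I-\hat B$.

*Step 1: part (a).* Put $c=1-\kappa$ and $\tau=r/(1-r)$. Suppose first that $\hat B$ is irreducible, and let $v\ge0$ be a Perron vector of $T_1$. Then $\tau\hat Av=Q_1v\ge0$. Since $\hat A^{-1}>0$, we have $v>0$.

From $\hat Bv\le v$, the vector $y=(p-1)v+\hat Bv$ satisfies $y\ge p\hat Bv$. By (3.4),

$$cy\le y-b\hat Bv\le Q_jv\le y\qquad(j=1,2).$$

Therefore $c\tau\hat Av\le Q_2v\le c^{-1}\tau\hat Av$, that is,

$$(1+c\tau)\hat Av\le P_2v\le(1+\tau/c)\hat Av.$$

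Multiply by $P_2^{-1}$, and use $T_2v=v-P_2^{-1}\hat Av$ and $T_2T_1v=rT_2v$. This gives

$$\frac{r}{1+1/(c\tau)}\le\lambda\le\frac r{1+c/\tau}.$$

By continuity, these bounds also hold for reducible $\hat B$. Since $1+1/\tau=1/r$ and $0<c<1$, Bernoulli's inequality gives $1+c/\tau>r^{-c}$ and $1+1/(c\tau)<r^{-1/c}$. Hence $1+c<\sigma<1+1/c$, which is (a).

*Step 2: a change of variables.* For $\zeta=e^{-t}\in(\zeta_*,1]$, let $F(t)=-\log g_1$ and $G(t)=-\log d$. Both functions vanish at $0$. The function $F$ is convex, $G$ is strictly concave, and

$$F'(t)=\frac1{1-\zeta_*e^t}\ge p+p(p-1)t,\qquad0<G'(t)\le b,\qquad G(t)<bt\quad(t>0). \tag{3.7}$$

For $\phi\in[0,1]$, the convex function $F-\phi G$ increases from $0$ to $\infty$. Define $t_\phi>0$ by

$$F(t_\phi)-\phi G(t_\phi)=-\log\varrho.$$

Solving for $\phi=0$ and $\phi=1$ shows that $\lambda_-=e^{-t_0-t_1}$. By Lemma 3.3(a),

$$\rho(d\hat L+\hat U)=\varrho d^{\phi}\ \text{ for all }d\in(0,1)\quad\Longrightarrow\quad r=e^{-t_\phi}, \tag{3.8}$$

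and the same implication holds with both equalities replaced by $\ge$.

In case (b), (3.8) gives $r=e^{-t_{1/2}}$. In case (c) we may assume $\hat U=\hat L^T$. Kingman's inequality [18] states that the spectral radius of the entrywise geometric mean of two nonnegative matrices is at most the geometric mean of their spectral radii. Applied to $d\hat L+\hat U$ and its transpose, it gives $\rho(d\hat L+\hat U)\ge\varrho\sqrt d$. So in both cases

$$r\ge e^{-t_{1/2}}. \tag{3.9}$$

*Step 3: the upper bounds in (b) and (c).* In case (b), let $t=t_{1/2}$. Then

$$F(t_0)-F(t)=-\tfrac12G(t),\qquad(F-G)(t_1)-(F-G)(t)=\tfrac12G(t).$$

By convexity, with all functions evaluated at $t$,

$$t_0-t\le-\frac G{2F'},\qquad t_1-t\le\frac G{2(F'-G')}.$$

Adding these inequalities and using (3.7), we get

$$t_0+t_1-2t\le\frac{GG'}{2F'(F'-G')}<\frac{b^2t}{2p(p-b)}=\frac{\kappa^2t}{2(1-\kappa)}.$$

Theorem 3.2 gives $\sigma\le(t_0+t_1)/t$, so the upper bound in (b) follows.

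In case (c), $\hat A$ is symmetric positive definite and $P_2=P_1^T$. Hence $T_2$ is the adjoint of $T_1$ in the $\hat A$-inner product, as for SSOR [12]. Thus $\lambda=\|T_1\|_{\hat A}^2\ge r^2$.

*Step 4: the lower bound in (b) and (c).* Now take $\zeta=e^{-t}=\sqrt{\lambda_+}$. This number exceeds $\zeta_*$, since $\lambda_+\ge\lambda_->\zeta_*^2$. By the proof of Theorem 3.2, $\varrho\mu_+\ge1$. Set

$$\nu=\frac b{2p-2+b}\in(0,1],\qquad\bar\mu=\frac{1+d+\nu(1-d)}{2g_1}.$$

Then $b(1-\nu)=2(p-1)\nu$. Also $\bar\mu\ge1$, because $g_1\le\zeta\le d\le1$.

The number $\mu_+$ is the Perron root of the matrix obtained from (3.5) by changing the sign of its second row. That matrix multiplies the two entries of the positive vector $(1+\zeta,\ \nu(1-\zeta))^T$ by $\bar\mu$ and $(p+(p-1)\zeta)/g_2$, respectively. The second factor is at most $\bar\mu$, because

$$g_2\bar\mu=1-(p-1)\nu(1-\zeta)+2(p-1)\bar\mu\ge p+(p-1)\zeta.$$

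So $\mu_+\le\bar\mu$. With $h=G(t)/2<bt/2$, this yields

$$-\log\varrho\le\log\bar\mu=F(t)-\tfrac12G(t)+\log(\cosh h+\nu\sinh h).$$

As a function of $h\ge0$, the last term has slope $\nu$ at $0$ and second derivative at most $1-\nu^2$. Moreover $b(1-\nu^2)\le4(p-1)\nu$. The last term is therefore at most

$$\nu h+\tfrac12(1-\nu^2)h^2<\tfrac12\nu bt\big(1+(p-1)t\big).$$

On the other hand, (3.7) gives $F'(t)-\frac12G'(t)\ge(p-\frac b2)(1+(p-1)t)$. Convexity of $F-G/2$ now implies

$$t_{1/2}-t<\frac{\nu bt}{2p-b}.$$

Together with (3.9) and $\lambda\le\lambda_+$, this gives

$$\sigma\ge\frac{2t}{t_{1/2}}>\frac{2}{1+\nu b/(2p-b)}=2-\chi.$$

Sharpness is shown in Examples 4.2 and 4.3. ∎

**Remark 3.3.** Suppose a symmetric matrix admits a red–black ordering. By (3.9) and Theorem 3.2, that ordering is a best one for the one-step method and a worst one for the two-step method.

## 4. Examples

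The examples below are derived analytically. Examples 4.1–4.4 use $M$-matrices with $D=I$ and $f=0$. Table 1 evaluates Theorem 3.3 for the Gauss–Seidel splittings. The values $\theta=17/16$ and $\theta=5/4$ are those used in [6].

**Table 1.** Sharp limits of $\sigma$ for TMGS against MGS, rounded to three decimals.

| $\theta$ | General | Consistently ordered | Symmetrizable |
|---|---|---|---|
| $1$ | $1.5$ to $3$ | $1.5$ to $2.25$ | $1.5$ to $2$ |
| $17/16$ | $1.515$ to $2.941$ | $1.557$ to $2.228$ | $1.557$ to $2$ |
| $5/4$ | $1.556$ to $2.8$ | $1.68$ to $2.178$ | $1.68$ to $2$ |
| $2$ | $1.667$ to $2.5$ | $1.875$ to $2.083$ | $1.875$ to $2$ |

**Example 4.1** (the factors in (3.3)). Use MGS and TMGS with $\Omega=I$ and $u=\mathbf 1$.

First let $n=3k$ and $A=I-U$, where $U$ has ones on the superdiagonal and zeros elsewhere. Then $T_1=U$, and $T_2T_1$ equals the matrix $S$ in the proof of Theorem 3.1. The first entry of $T_1^{3k-1}\mathbf 1$ is $1$, and that of $(T_2T_1)^k\mathbf 1$ is $\frac12$. So the left inequality is an equality in this entry.

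Next let $k$ be odd and $n=2k+1$. Let the nonzero off-diagonal entries of $A$ be $a_{k+i,i}=a_{i,k+i+1}=-1$ for $1\le i\le k$. For these $i$,

$$(T_2y)_{k+i}=y_i,\qquad(T_1y)_i=y_{k+i+1},\qquad(T_1y)_{k+i}=\tfrac12(y_i+y_{k+i+1}),$$

and $(T_1y)_n=0$. Entry $k+1$ of $(T_2T_1)^k\mathbf 1$ is therefore $1$. Entry $k+1$ of $T_1^l\mathbf 1$ is the probability of at least $l-k$ heads in $k$ fair tosses, which is $\frac12$ for $l=\lceil3k/2\rceil$. So the right inequality is an equality in this entry.

**Example 4.2** (cycles). Let $l,m\ge1$ and $n=l+m$. The cycle

$$n\to n-1\to\dots\to m+1\to1\to2\to\dots\to m\to n$$

has $l$ descending steps followed by $m$ ascending steps. Put $a_{ij}=-\varrho$ for each step $i\to j$, and let all other off-diagonal entries be zero. Then $\rho(d\hat L+\hat U)=\varrho d^{l/n}$, so $r=e^{-t_{l/n}}$ by (3.8).

The matrix $H$ is block cyclic, and $X$ is diagonalizable. Hence

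$$\rho(H)^n=\varrho^n\rho\big(X^l(X^T)^m\big)\le c_0(\varrho\mu_-)^n,$$

with $c_0$ independent of $l$ and $m$. If $\sqrt{\lambda_-}<\zeta<1$, then $\varrho\mu_-<1$, so $\rho(H)<1$ and $\lambda<\zeta^2$ for large $n$. Thus $\lambda\to\lambda_-$ as $n\to\infty$, which completes the proof of Theorem 3.2.

If also $l/n\to\phi$, then $\sigma\to(t_0+t_1)/t_\phi$. As $\varrho\to1$ we have $t_\phi\sim-\log\varrho/(p-\phi b)$, so this limit tends to

$$\frac{(2-\kappa)(1-\phi\kappa)}{1-\kappa}.$$

The choices $m=1$ and $l=1$ give $\phi=1$ and $\phi=0$, and hence the two bounds in Theorem 3.3(a). For $\kappa=\frac12$ these are the exponents of Theorem 3.1. For $l=m$ the matrix is consistently ordered, and $\phi=\frac12$ gives the upper bound in Theorem 3.3(b).

**Example 4.3** (order two). Let $A=I-\varrho\Pi$. This matrix is symmetric and consistently ordered, with $\lambda=\lambda_+$ and $r=e^{-t_{1/2}}$. Implicit differentiation of (3.6) at $\zeta=\varrho=1$ shows that, as $\varrho\to1$,

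$$\sigma\to\frac{(2p-2+b)(2p-b)}{2p^2-2p+b}=2-\chi.$$

As $\varrho\to0$ we have $\sigma\to2$. Indeed, if $p>1$, then $r\to\zeta_*$ and $\lambda\to\zeta_*^2$. If $p=1$, then $\lambda=\varrho^2$ and $\varrho\sqrt{1-b}\le r\le\varrho$. This completes the proof of Theorem 3.3.

**Example 4.4** (a single right-hand side). No comparison of this kind can hold for each individual $q$. Apply MGS and TMGS with $\Omega=I$ to the matrix of Example 4.3, starting near $x^*$. Let $(e_1,e_2)$ denote the error in $x$.

If $q$ is such that $x_1^*>0>x_2^*$, the forward sweep maps the error to $(0,\varrho e_1/2)$, so MGS terminates after two steps. A TMGS iteration maps the error to $(-\varrho^2e_1/4,0)$, so TMGS converges only linearly when $e_1\ne0$.

If $x_1^*<0<x_2^*$, one TMGS iteration produces the exact solution $z$. MGS maps the error to $(\varrho e_2,\ \varrho^2e_2/2-\varrho e_1/2)$, and it converges only linearly, with factor $\varrho/\sqrt2$.

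**Example 4.5** (a test problem of Li, Wang and Yin). The matrix in [6, Example 4.2] is block upper triangular of order $m^2$. Its diagonal blocks are $\operatorname{tridiag}(-1,8,-1)\in\mathbb R^{m\times m}$, and it has $-I$ on the first two block superdiagonals. There $\Omega=\frac{17}{16}D$, so $p=\frac{33}{32}$ and $b=\frac12$ for MGS and TMGS.

The matrices $T_1$ and $T_2$ are block triangular too, so $\sigma$ equals its value for one symmetric diagonal block. Hence $\sigma\le2$, and the asymptotic worst-case factors cannot account for the reported saving.

The finite-step errors behave differently. We have $\hat L\mathbf 1\le\frac18\mathbf 1$ and $\hat U\mathbf 1\le\frac38\mathbf 1$, with equality away from the boundary of the grid. By (3.4), $T_1\mathbf 1\le\frac{15}{31}\mathbf 1$ and $T_2\mathbf 1\le\frac{11}{27}\mathbf 1$. Expanding $P_j^{-1}$ in Neumann series shows that the central entries approach these bounds. So, for fixed $k$ and $m\to\infty$,

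$$\|T_1^k\mathbf 1\|_\infty\to\Big(\frac{15}{31}\Big)^k,\qquad\|(T_2T_1)^k\mathbf 1\|_\infty\to\Big(\frac{15}{31}\cdot\frac{11}{27}\Big)^k,\qquad\|T_2^{2k}\mathbf 1\|_\infty\to\Big(\frac{11}{27}\Big)^{2k}.$$

The first two limits correspond to a ratio of iteration counts of about $2.24$. The ratios measured in [6, Table 4] for one particular $q$ lie between $2.1$ and $2.3$. The third limit shows where the worst-case saving comes from. The backward sweep suits this matrix better, and two backward sweeps outperform one TMGS iteration.

## 5. Conclusions

For $H_+$-matrices, $H$-compatible splittings with a common diagonal and $\Omega\ge D+\bar J$, a two-step modulus-based iteration is worth between $3/2$ and $3$ one-step iterations in the worst-case sense. For the AOR splittings with $0<\beta\le\omega\le1$ and $\Omega=\theta D$, we obtained the sharp limits of this gain on three classes of matrices. We also obtained sharp bounds for the two-step convergence factor over all orderings. Overrelaxation with $\omega>1$ is not covered, since the splittings are then no longer $H$-compatible.
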